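# Locally Known Data in Spherical Inverse Problems: The Exact Price of an Unknown Isotropic Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear inverse problems on the sphere with an injective, rotation invariant operator and isotropic Gaussian noise. Only one data set is given. The noise level, the noise spectrum and the smoothness of the solution are unknown and unrestricted, but the solution is known on an open region without antipodal points.

We compare the mean squared $L^2$ error with that of the Wiener filter built from the true spectra of signal and noise. As a remainder we allow a sum of the noise variances with summable weights. The infimum of the attainable constants in this comparison is $1+1/\kappa$, where $\kappa$ is the mean of $F/(1-F)$ over all great circles and $F$ is the fraction of the circle inside the region. We give an algorithm which comes within any prescribed $\varepsilon$ of this constant. Against sufficiently slowly varying filters the same algorithm has constant $1+\varepsilon$.

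If the singular values decay at most exponentially, as in satellite gradiometry, a variant of the algorithm attains the known-covariance minimax order on every source set and for every bounded injective isotropic covariance.

**MSC Classification:** 47A52, 62G05, 65J22, 86A22

**Keywords:** Regularization by local data, unknown noise covariance, oracle inequality, Funk transform, satellite gravity gradiometry

## 1 Introduction

This paper answers the following question for isotropic Gaussian noise:

*Can knowledge of the solution in a small region replace knowledge of the noise covariance, and at what price?*

The question comes from satellite geodesy. There the data are global and their errors are poorly known, while accurate terrestrial measurements exist only in some regions.

Let $\mathcal X$ be the real space $L^2(\mathbb S^2)$ with surface measure of total mass one. Let $P_j$ be the projection onto the space $\mathcal H_j$ of spherical harmonics of degree $j$, which has dimension $d_j=2j+1$. We observe

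$$y^\delta=Ax+\delta\xi,\qquad A=\sum_{j\ge0}a_jP_j,\qquad \mathbf K_\xi=\sum_{j\ge0}k_jP_j. \tag{1}$$

Here $x\in\mathcal X$, the $a_j\neq0$ are known and bounded, and $\xi$ is a centered Gaussian process with covariance $\mathbf K_\xi^2$. Equivalently, we observe

$$Z_j=a_j^{-1}P_jy^\delta=x_j+\eta_j,\qquad x_j=P_jx .$$

The $\eta_j$ are independent, with law $N(0,\sigma_j^2I)$ on $\mathcal H_j$ and $\sigma_j=\delta k_j/|a_j|$. Unless stated otherwise, $\sigma=(\sigma_j)$ is an arbitrary unknown non-negative sequence.

Let $\Gamma\subset\mathbb S^2$ be a fixed non-empty open set with $\Gamma\cap(-\Gamma)=\emptyset$, and let $p$ be its measure. In addition to (1) we are given

$$x^\Gamma=1_\Gamma x+\zeta, \tag{2}$$

where $\zeta\in L^2(\Gamma)$ is an unknown deterministic error, possibly zero.

### 1.1 Noise models and filters

A *filter* is a sequence $h$ with values in $[0,1]$. It defines the estimator $hZ=\sum_jh_jZ_j$. Tikhonov regularization and spectral cut-off are of this form. With $s_j=\|x_j\|^2$, the risk of $h$ and the smallest risk of any filter are

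$$\mathcal R(h)=\sum_j\big[(1-h_j)^2s_j+h_j^2d_j\sigma_j^2\big],\qquad \mathcal R_*=\sum_j\frac{s_j\,d_j\sigma_j^2}{s_j+d_j\sigma_j^2}. \tag{3}$$

Throughout, $0/0=0$. The minimum is attained by the Wiener filter, which requires every degree variance of both signal and noise.

For known $\sigma$, blockwise shrinkage comes arbitrarily close to such oracle risks, up to a small remainder [EP84, CT02]. For unknown $\sigma$ some other information is needed, as Bakushinskii's theorem [Bak84] already suggests. Earlier work uses repeated measurements [BP05, HJP20, Jah21], or a stochastic model for the solution together with regularity conditions on the spectra [BR08].

### 1.2 Locally known data

Bauer, Mathé and Pereverzev [BMP05, subsection 5.1.4] proposed to calibrate the noise on a region where the solution is known. In their case study about 6% of the Earth's surface sufficed to choose a cut-off degree for the whole field. Their justification of this step is heuristic. Their calibration formula involves $Ax$ on the region, which $1_\Gamma x$ does not determine. Their analysis of estimation errors assumes that these errors are uncorrelated with the noise in the data.

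Gerhards [Ger14] combined satellite and ground data. Gerhards, Pereverzyev Jr. and Tkachenko [GPT17] proved an oracle inequality for selecting among finitely many approximations by means of ground data. Both papers bound the error within the surveyed region. Estimation of a spectrum from a field observed on part of the sphere is a related problem, see [DS08] and, for minimax rates over smoothness classes of covariances, [Cov26].

We bound the error on the whole sphere, with no regularity of either spectrum. One difficulty is that $\Gamma$ need not be representative of the solution. If $x$ vanishes on $\Gamma$, then the filter $h=0$ reproduces the ground data perfectly.

The answer depends on how $\Gamma$ meets great circles. Let $\mathcal Fv(\gamma)$ be the mean of a function $v$ over the great circle $\gamma$, that is, its Funk transform. Let $d\gamma$ be the invariant probability measure on great circles, and put

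$$\kappa_\Gamma=\int\frac{\mathcal F1_\Gamma(\gamma)}{1-\mathcal F1_\Gamma(\gamma)}\,d\gamma,\qquad C_\Gamma=1+\frac1{\kappa_\Gamma}. \tag{4}$$

We shall show that $C_\Gamma$ is the exact price of competing with $\mathcal R_*$, in the sense made precise in corollary 2.3.

Our criterion has the form of Mallows' $C_p$ [Mal73], with the variance term replaced by a misfit on $\Gamma$. Its convexification and the use of strong convexity follow $Q$-aggregation [DRZ12]. Equidistribution of random spherical harmonics goes back to Zelditch [Zel92]. Great circles enter through the Szegő-type theorem of [Wei77, Gui78, Wid79]. The new ingredients are a bound on the variance which holds for all filters and all noise spectra at once, test operators which make this bound sharp, and the matching lower bound.

### 1.3 Outline

- Section 2 describes the algorithm and states its optimality.
- Section 3 contains the proofs of the upper and lower bounds.
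- Section 4 gives a variant for severely ill-posed problems.
- Section 5 compares both algorithms with minimax estimation under a known covariance, and section 6 concludes.

## 2 The calibrated algorithm

### 2.1 Description of the algorithm

We identify a bounded function with its multiplication operator, and a bounded sequence $g$ with the operator $\sum g_jP_j$. We write $P_S=\sum_{j\in S}P_j$ and

$$\omega_j(W)=d_j^{-1}\operatorname{tr}(P_jWP_j).$$

By the addition theorem, $\omega_j(v)=\int v$ for every bounded function $v$. Thus in every degree the region receives, on average, the same share of the noise energy.

Let

$$f(z)=\begin{cases}z/(1-z),&0\le z\le1/2,\\ 4z-1,&1/2\le z\le1,\end{cases}\qquad f_1(z)=f(z)/z,\quad f_1(0)=1 .$$

The function $f$ is convex with Lipschitz constant 4, and

$$1\le f_1\le3,\qquad (1-z)f_1(z)\le1. \tag{5}$$

For a function $0\le v\le1$ put $\kappa_j(v)=d_j^{-1}\operatorname{tr}f(P_jvP_j)$.

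The algorithm has three parameters:

- a continuous window $w\not\equiv0$ with $0\le w\le1_\Gamma$, for which we put $p_w=\int w^2\le 1/2$;
- an integer $j_0\ge0$;
- a number $0<\tau\le p_w/2$.

We set $\theta=\tau^3$ and $\bar\kappa=\inf_{j\ge j_0}\kappa_j(w^2)$. Jensen's inequality and (5) give

$$p_w/(1-p_w)\le\bar\kappa\le3p_w. \tag{6}$$

The family $\mathcal W$ of *test operators* consists of

$$W_S=\bar\kappa^{-1}\,w\,f_1(wP_Sw)\,w\qquad\text{and}\qquad W^D=p_w^{-1}\,wDw,$$

where $S$ is a finite set of degrees and $D$ is a sequence with values in $[0,2]$. These operators are non-negative and have norm at most $3/p_w$. For a finitely supported real sequence $g$, the misfit

$$M(W,g)=\langle W(gZ-x^\Gamma),\,gZ-x^\Gamma\rangle$$

can be computed from the data.

Let $\mathbb F$ be the set of finitely supported filters. A pair $(W,g)$ with $W\in\mathcal W$ is *admissible* for $h\in\mathbb F$ if

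$$g_j^2\,\omega_j(W)\ge h_j\quad(j\ge j_0),\qquad g_j^2\le h_j/\tau,\quad(1-g_j)^2\le1-h_j\quad(j\ge0). \tag{7}$$

Every $h\in\mathbb F$ has an admissible pair, by proposition 3.4 below. Define

$$V(h)=\inf\sum_i\pi_iM(W^i,g^i).$$

The infimum runs over all finite convex combinations $h=\sum_i\pi_ih^i$ in $\mathbb F$ and all pairs $(W^i,g^i)$ admissible for $h^i$. The function $V$ is convex. We minimize

$$J(h)=\sum_j\big[h_j^2-2h_j+\theta h_j(1-h_j)\big]\|Z_j\|^2+2V(h),\qquad h\in\mathbb F. \tag{8}$$

Precisely, we take a minimizing sequence $h^n$ and put

$$\hat x=\lim_{n\to\infty}h^nZ .$$

If $\inf J=-\infty$, which will turn out to have probability zero, we put $\hat x=0$.

To see that the limit exists, note that for $0<\pi<1$ and $h,h'\in\mathbb F$,

$$\inf J\le\pi J(h)+(1-\pi)J(h')-(1-\theta)\pi(1-\pi)\|(h-h')Z\|^2 .$$

With $\pi=1/2$ this shows that $h^nZ$ converges in $\mathcal X$ and that the limit does not depend on the sequence. Taking $h'=h^n$, and letting first $n\to\infty$ and then $\pi\to0$, we obtain for each $h\in\mathbb F$

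$$J(h^n)+(1-\theta)\|(h^n-h)Z\|^2\le J(h)+o(1). \tag{9}$$

Finally, $\inf J$ is an infimum of continuous functions on the separable metric space of the data. It therefore equals the infimum over a fixed countable subfamily. Hence $h^n$ can be chosen measurably, and $\hat x$ is measurable.

### 2.2 Optimality properties of the algorithm

We call a filter *$\Delta$-slow* if $|h_{j+1}-h_j|\le\Delta$ for all $j$.

**Theorem 2.1** *Consider the model (1), (2), and let $\varepsilon>0$. There are parameters $w,j_0,\tau$ and constants $C,c,\Delta>0$, depending only on $\Gamma$ and $\varepsilon$, such that for all $x\in\mathcal X$, all sequences $\sigma$ and all $\zeta$,*

$$\mathbb E\|\hat x-x\|^2\le\min\Big\{(C_\Gamma+\varepsilon)\,\mathcal R_*,\ (1+\varepsilon)\inf_{h\ \Delta\text{-slow}}\mathcal R(h)\Big\}+C\sum_j\mathrm e^{-cj}\sigma_j^2+C\|\zeta\|^2 .$$

If $k_j/|a_j|$ grows subexponentially, the sum in the remainder is $O(\delta^2)$. Under exponential growth it may diverge. That case is treated in section 4, and the almost sure bounds of theorem 3.6 also remain informative there.

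**Theorem 2.2** *Consider the model (1), (2) with $\zeta=0$, and let $\tilde x$ be any estimator based on $y^\delta$ and $x^\Gamma$. Suppose that, for some $C_0\ge0$ and some summable sequence $r_j\ge0$,*

$$\mathbb E\|\tilde x-x\|^2\le C_0\,\mathcal R_*+\sum_jr_j\sigma_j^2 \tag{10}$$

*holds for all $x\in\mathcal X$ and all bounded sequences $\sigma$. Then $C_0\ge C_\Gamma$. Without the local data, (10) is impossible for every $C_0$.*

Both theorems are proved in section 3. Together they give the following.

**Corollary 2.3** *In the model (1), (2) with $\zeta=0$, the infimum of the constants $C_0$ for which some estimator and some summable weights satisfy (10), for all $x$ and $\sigma$, equals $C_\Gamma$.*

In particular, the price does not depend on the operator $A$.

**Example** Since $\Gamma$ has no antipodal points, $\mathcal F1_\Gamma\le1/2$. Moreover $\int\mathcal F1_\Gamma\,d\gamma=p$. Hence $p/(1-p)\le\kappa_\Gamma\le2p$, and

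$$1+\frac1{2p}\le C_\Gamma\le\frac1p .$$

For a cap of angular radius $\psi\le\pi/2$ we have $\mathcal F1_\Gamma\le\psi/\pi$, so that $C_\Gamma\ge1+(1-\psi/\pi)/p$. Thus $C_\Gamma=2$ for a hemisphere, and $pC_\Gamma\to1$ for shrinking caps. The smallest calibration regions in [BMP05] were sixteenths of the sphere. A cap of this area has $14.4\le C_\Gamma\le16$.

## 3 Error analysis for arbitrary spectra

In subsections 3.2–3.5, the letters $C,c$ denote positive constants which depend only on $w,j_0,\tau$.

### 3.1 Measuring the region through great circles

We use the following theorem [Wei77, Gui78, Wid79]. For a smooth real function $v$ on $\mathbb S^2$, the empirical distribution of the $d_j$ eigenvalues of $P_jvP_j$ on $\mathcal H_j$ converges weakly, as $j\to\infty$, to the distribution of $\mathcal Fv$ under $d\gamma$.

**Lemma 3.1** *For measurable functions $0\le v,v'\le1$,*

$$\lim_{j\to\infty}\kappa_j(v)=\kappa(v):=\int f(\mathcal Fv)\,d\gamma,\qquad|\kappa(v)-\kappa(v')|\le4\|v-v'\| .$$

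*Moreover $0\le P_j1_\Gamma P_j\le1/2$ and $\kappa(1_\Gamma)=\kappa_\Gamma$.*

**Proof**
The addition theorem gives $\|(v-v')P_j\|_{HS}^2=d_j\|v-v'\|^2$. By the Hoffman–Wielandt inequality, $|\kappa_j(v)-\kappa_j(v')|\le4\|v-v'\|$. The same bound holds for $\kappa$, because $\int|\mathcal F(v-v')|\,d\gamma\le\int|v-v'|$. So the convergence extends from smooth to measurable $v$.

The square of a function in $\mathcal H_j$ is even. It therefore has equal integrals over the disjoint sets $\Gamma$ and $-\Gamma$, which gives the operator bound. The last claim follows from $\mathcal F1_\Gamma\le1/2$. ∎

### 3.2 Equidistribution of the noise

Write

$$x_j=\sqrt{s_j}\,u_j,\qquad\eta_j=\sqrt{t_j}\,e_j,$$

with unit vectors $u_j,e_j\in\mathcal H_j$. The $u_j$ are deterministic. The $e_j$ are independent, uniformly distributed on the unit spheres, and independent of $(t_j)$. If $\sigma_j=0$, we choose $e_j$ to have these properties.

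The law of $(e_j)$ does not involve $\sigma$. This is why no assumption on the noise spectrum will be needed. For square summable sequences we write $\alpha e=\sum\alpha_je_j$ and $\beta u=\sum\beta_ju_j$. Put $\varepsilon_0=\theta\tau/16$.

**Lemma 3.2** *There is a random integer $N\ge j_0$, determined by $(e_j)$ and $(u_j)$, with $\mathbb P\{N>j\}\le C\mathrm e^{-cj}$ and the following property. For all $W\in\mathcal W$, all $\alpha$ supported in $\{j\ge N\}$ and all $\beta$,*

$$\Big|\langle W\alpha e,\alpha e\rangle-\sum_j\omega_j(W)\alpha_j^2\Big|\le\varepsilon_0\|\alpha\|^2,\qquad|\langle W\alpha e,\beta u\rangle|\le\varepsilon_0\|\alpha\|\,\|\beta\| .$$

*Moreover $|\langle e_j,u_j\rangle|\le\varepsilon_0$ for $j\ge N$.*

**Proof**
Approximate $f_1$ uniformly on $[0,1]$ by a polynomial, and then $w$ uniformly by a spherical polynomial $q$. This replaces every $W\in\mathcal W$ by an operator $W'$ with $\|W-W'\|\le\varepsilon_0/4$. Here $W'$ is one of two fixed non-commutative polynomials in $q$ and a sequence $D$ with values in $[0,2]$. For $W_S$ this sequence is $1_S$.

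Insert $D=\sum D_iP_i$, and use that $P_iqP_j=0$ for $|i-j|>\deg q$. We find an integer $B$ such that $P_iW'P_j=0$ for $|i-j|>B$, and such that each remaining block is a linear combination of at most $B$ contractions $Q:\mathcal H_j\to\mathcal H_i$, with coefficients bounded by $B$. These contractions depend on $i,j$ but not on $W$. For $i=j$ we include the identity among them.

Call $j$ *bad* if, for some $i$ with $|i-j|\le B$ and one of these $Q$, either $\langle Qe_j,e_i\rangle$ or $\langle Qe_j,u_i\rangle$ differs from its mean by more than $\varepsilon_0/(6B^3)$. The mean of $\langle Qe_j,e_j\rangle$ is $\operatorname{tr}Q/d_j$. All other means vanish, also conditionally on $(e_i)_{i\ne j}$. Each expression is a 2-Lipschitz function of $e_j$. By Lévy's concentration inequality on the sphere [Led01], $j$ is bad with probability at most $C\mathrm e^{-cj}$.

Let $N$ be the least integer which is at least $j_0$ and exceeds all bad degrees. A union bound gives the tail estimate. Consider the matrices

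$$\big(\langle W'e_j,e_i\rangle-1_{\{i=j\}}\omega_j(W')\big)_{i,j\ge N},\qquad\big(\langle W'e_j,u_i\rangle\big)_{i\ge0,\,j\ge N}.$$

They have at most $3B$ non-zero entries in each row and column, each bounded by $\varepsilon_0/(6B)$. So their norms are at most $\varepsilon_0/2$. Returning from $W'$ to $W$ costs at most another $\varepsilon_0/2$. ∎

### 3.3 Bounding the variance

From now on we argue for a fixed realization with $N<\infty$. Put

$$\rho=\sum_{j<N}t_j+\|\zeta\|^2,$$

$$L(h)=\sum_j\big[(1-h_j)s_j+h_jt_j\big],\qquad\ell_0(h)=\sum_j\big[(1-h_j)^2s_j+h_j^2t_j\big].$$

The purpose of $V(h)$ is to replace the unobservable quantity $\sum h_jt_j$. The amount by which an admissible pair overestimates it is measured by

$$\Lambda(h,W,g)=\sum_{j\ge j_0}\big(g_j^2\omega_j(W)-h_j\big)t_j+\langle W(1-g)x,(1-g)x\rangle\ \ge0 .$$

**Proposition 3.3** *For every $h\in\mathbb F$ and every pair $(W,g)$ admissible for $h$,*

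$$-\tfrac\theta4L(h)-C\rho\ \le\ V(h)-\sum_jh_jt_j\ \le\ \Lambda(h,W,g)+\tfrac\theta4L(h)+C\rho. \tag{11}$$

**Proof**
On $\Gamma$ we have $gZ-x^\Gamma=\alpha e+\beta u+\chi$, where

$$\alpha e=\sum_{j\ge N}g_j\eta_j,\qquad\beta u=-(1-g)x,\qquad\chi=\sum_{j<N}g_j\eta_j-\zeta. \tag{12}$$

The form defined by $W$ involves only values on $\Gamma$. By (7), $\|\alpha\|^2+\|\beta\|^2\le L(h)/\tau$ and $\|\chi\|^2\le C\rho$.

The terms of $M(W,g)$ which contain $\chi$ are bounded in modulus by $\varepsilon_0\|\alpha e+\beta u\|^2+C\|\chi\|^2$. Lemma 3.2 applies to the others. The terms with $j<N$ in $\sum h_jt_j$ and in the first sum of $\Lambda$ contribute at most $C\rho$. Hence

$$\Big|M(W,g)-\sum_jh_jt_j-\Lambda(h,W,g)\Big|\le4\varepsilon_0\big(\|\alpha\|^2+\|\beta\|^2\big)+C\rho\le\tfrac\theta4L(h)+C\rho .$$

This gives the upper bound. Since $\Lambda\ge0$, it also bounds $M(W,g)$ from below by $\sum h_jt_j-\frac\theta4L(h)-C\rho$. This expression is affine in $h$, so the bound passes to $V$. ∎

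### 3.4 Finding admissible pairs

The next proposition is the source of the sharp constant.

**Proposition 3.4** *For every $h\in\mathbb F$ there are a finite set $S$ and a sequence $g$ such that $(W_S,g)$ is admissible for $h$ and*

$$\Lambda(h,W_S,g)\le\frac1{\bar\kappa}\Big[\sum_{j\in S}h_jt_j+\sum_{j\notin S}(1-h_j)s_j\Big].$$

**Proof**
Let $\tau_1=3p_w/(1+\bar\kappa)$. By (6),

$$\tau\le\tau_1\le3p_w(1-p_w)\le3/4 .$$

Put $S=\{j:h_j\ge\tau_1\}$ and $\omega_j=\omega_j(W_S)$. We need three properties of $W_S$.

First, (5) gives $w^2\le\bar\kappa W_S\le3w^2$. With (6) this yields

$$1/3\le p_w/\bar\kappa\le\omega_j\le3p_w/\bar\kappa\le3. \tag{13}$$

Second, the identity $T^*f_1(TT^*)T=f(T^*T)$ with $T=wP_S$ shows that $\bar\kappa P_SW_SP_S=f(P_Sw^2P_S)$. Let $j\in S$, and let $(v_i)$ be an orthonormal eigenbasis of $P_jw^2P_j$ in $\mathcal H_j$. Jensen's inequality gives

$$\langle f(P_Sw^2P_S)v_i,v_i\rangle\ge f(\langle w^2v_i,v_i\rangle).$$

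Summing over $i$ we obtain $\bar\kappa\omega_j\ge\kappa_j(w^2)$. Thus

$$\omega_j\ge1\qquad(j\in S,\ j\ge j_0). \tag{14}$$

Third, let $\Phi=f_1(wP_Sw)^{1/2}$. From $w^2\le1$ and (5),

$$\|\Phi w(I-P_S)\|^2=\|\Phi(w^2-wP_Sw)\Phi\|\le\|\Phi(I-wP_Sw)\Phi\|\le1 .$$

This means that

$$\langle W_Sv,v\rangle\le\|v\|^2/\bar\kappa\qquad\text{whenever }P_Sv=0. \tag{15}$$

Now put $g_j=1$ for $j\in S$, and $g_j=\sqrt{h_j/\omega_j}$ otherwise.

On $S$, condition (7) follows from (14) and $h_j\ge\tau$. Outside $S$ we have $g_j^2\omega_j=h_j$ and $g_j^2\le3h_j\le h_j/\tau$. There (13) also gives $h_j\le3/4\le4\omega_j/(1+\omega_j)^2$. This says that $g_j(1+\omega_j)\le2$, and so

$$(1-g_j)^2\le1-\omega_jg_j^2=1-h_j .$$

Hence the pair is admissible.

For $j\in S$, (13) yields $\omega_j\le\tau_1(1+1/\bar\kappa)\le h_j+h_j/\bar\kappa$. This bounds the first sum in $\Lambda$ by $\bar\kappa^{-1}\sum_{j\in S}h_jt_j$. The remaining term is bounded by (15) with $v=(1-g)x$. ∎

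For slowly varying filters the overestimation can be made negligible.

**Proposition 3.5** *There is $\Delta=\Delta(w,\tau)>0$ with the following property. For every $\Delta$-slow $h\in\mathbb F$ there are $\tilde h\in\mathbb F$ and a pair $(W,g)$ admissible for $\tilde h$ such that*

$$\ell_0(\tilde h)\le(1+2\tau)^2\ell_0(h),\qquad L(\tilde h)\le\tau^{-2}\ell_0(h),\qquad\Lambda(\tilde h,W,g)\le\frac{7\tau}{p_w}\,\ell_0(h).$$

**Proof**
Put $S=\{j:h_j\ge\tau\}$ and

$$\bar h_j=\min\{1,(1+2\tau)h_j\},\quad\tilde h=\bar h\,1_S,\quad g=1_S,\quad D=\bar h+\theta,\quad W=W^D .$$

Recall that $\tau\le1/4$, so that $(1-\tau)(1+2\tau)\ge1$. This gives the first inequality term by term. It also shows that $\tilde h_j=1$ when $h_j\ge1-\tau$. Since $\tilde h_j=0$ when $h_j<\tau$, the second inequality follows.

For a spherical polynomial $q$ of degree $n$, splitting the commutator into its $2n+1$ block diagonals gives

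$$\|Dq-qD\|\le2\Delta\, n(2n+1)\|q\|_\infty .$$

Approximating $w$ uniformly by $q$, we can therefore fix $\Delta$ so that $\|Dw-wD\|\le\theta p_w$ for all $\Delta$-slow $h$. Then

$$\|W-p_w^{-1}w^2D\|\le\theta .$$

As $\omega_j(p_w^{-1}w^2D)=D_j$, we obtain $\bar h_j\le\omega_j(W)\le\bar h_j+2\theta$. So the pair is admissible for $\tilde h$.

Outside $S$ we have $D_j\le2\tau+\theta$. Therefore

$$\Lambda(\tilde h,W,g)\le2\theta\sum_{j\in S}t_j+\frac{3\tau}{p_w}\sum_{j\notin S}s_j\le\Big(2\tau+\frac{6\tau}{p_w}\Big)\ell_0(h).$$

Since $p_w\le1/2$, this is the third inequality. ∎

### 3.5 Bounding the error from above

We first prove a version of theorem 2.1 for individual realizations of the noise. Let

$$\ell_*=\sum_j\frac{s_jt_j}{s_j+t_j}.$$

**Theorem 3.6** *Almost surely,*

$$\|\hat x-x\|^2\le\Big(1+\frac\theta8+\frac{\bar\kappa^{-1}+3\theta}{1-\theta}\Big)\ell_*+C\rho, \tag{16}$$

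*and, with $\Delta$ from proposition 3.5,*

$$\|\hat x-x\|^2\le\Big(1+\frac{20\tau}{p_w}\Big)\inf_{h\ \Delta\text{-slow}}\ell_0(h)+C\rho. \tag{17}$$

**Proof**
*Step 1: cross terms.* Put $m_j=\langle x_j,\eta_j\rangle$. For $h,h'\in\mathbb F$ let

$$X(h,h')=\sum_j\big[h_j(1-h_j')+h_j'(1-h_j)\big]|m_j|\ \ge\ \sum_j|h_j-h_j'|\,|m_j| .$$

By lemma 3.2, $|m_j|\le\varepsilon_0(s_j+t_j)/2$ for $j\ge N$. For $j<N$ we use $|m_j|\le\varepsilon_0s_j/2+t_j/(2\varepsilon_0)$. The weight in square brackets is at most $h_j+h_j'$ and at most $2-h_j-h_j'$. This gives the first of the bounds

$$X(h,h')\le\tfrac\theta{32}\big(L(h)+L(h')\big)+C\rho,\qquad X(h,h')\le\sqrt{L(h)L(h')}. \tag{18}$$

The second follows from $|m_j|\le\sqrt{s_jt_j}$ and the Cauchy–Schwarz inequality.

Let $\ell(h)=\|hZ-x\|^2$. Expanding the square,

$$\ell(h)=\ell_0(h)-2\sum_jh_j(1-h_j)m_j=L(h)-\sum_jh_j(1-h_j)\|Z_j\|^2 .$$

In particular,

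$$\ell(h)\le\ell_0(h)+X(h,h)\le\ell_0(h)+\tfrac\theta{16}L(h)+C\rho. \tag{19}$$

Also $\sum(h_j^2-2h_j)\|Z_j\|^2+\|x\|^2=\ell(h)-2\sum h_j(t_j+m_j)$. Hence

$$J(h)+\|x\|^2=(1-\theta)\ell(h)+\theta L(h)+2\Big(V(h)-\sum_jh_jt_j\Big)-2\sum_jh_jm_j. \tag{20}$$

*Step 2: the basic inequality.* By (11), and by (18) with $h'=0$, the right side of (20) is at least

$$\tfrac\theta2L(h)-2\|x\|\sqrt{L(h)}-C\rho .$$

Thus $J$ is bounded below and (9) applies.

Insert (20) into (9). Use the lower bound of (11) for $h^n$, the upper bound for $h$, and the first bound of (18). For every $h\in\mathbb F$ with an admissible pair $(W,g)$ we obtain

$$\begin{aligned}(1-\theta)\big[\ell(h^n)-\ell(h)&+\|(h^n-h)Z\|^2\big]+\tfrac\theta4L(h^n)\\&\le2\Lambda(h,W,g)+2\theta L(h)+C\rho+o(1).\end{aligned} \tag{21}$$

*Step 3: the Wiener filter.* Fix $j_1$. Let $h_j=s_j/(s_j+t_j)$ for $j\le j_1$, and $h_j=0$ otherwise. We have

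$$\ell(h^n)-\ell(h)-\|(h^n-h)Z\|^2=2\sum_j(h^n_j-h_j)\big(h_j\|Z_j\|^2-s_j-m_j\big).$$

For $j\le j_1$ the last factor equals $(2h_j-1)m_j$. For $j>j_1$ the summand is at most $h_j^n|m_j|$. So the right side is at most $2X(h,h^n)$. Together with (18) and (21) this gives

$$2(1-\theta)\big[\ell(h^n)-\ell(h)\big]\le2\Lambda(h,W,g)+3\theta L(h)+C\rho+o(1).$$

Take the pair from proposition 3.4, and put $\ell'=\ell_*+\sum_{j>j_1}s_j$. For $j\le j_1$,

$$h_jt_j=(1-h_j)s_j=\frac{s_jt_j}{s_j+t_j}.$$

Consequently $\ell_0(h)\le\ell'$, $L(h)\le2\ell'$ and $\Lambda(h,W,g)\le\ell'/\bar\kappa$. Apply (19), let $n\to\infty$, and then let $j_1\to\infty$. This proves (16).

*Step 4: slow filters.* Let $h$ be $\Delta$-slow with $\ell_0(h)<\infty$. The filters $\min\{h_j,\Delta(j_1-j)_+\}$ are $\Delta$-slow and finitely supported. By dominated convergence their values of $\ell_0$ tend to $\ell_0(h)$ as $j_1\to\infty$. So we may assume $h\in\mathbb F$.

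Apply (21) and (19) to the filter $\tilde h$ of proposition 3.5. Since $\theta=\tau^3$, we get

$$\|\hat x-x\|^2\le\Big[(1+2\tau)^2+\frac\tau{16}+\frac{14\tau/p_w+2\tau}{1-\theta}\Big]\ell_0(h)+C\rho .$$

For $\tau\le1/4$ and $p_w\le1/2$, the bracket is at most $1+20\tau/p_w$. ∎

**Remark 3.1** For fixed $x$ and $\xi$, the integer $N$ does not depend on $\delta$. If $\zeta=0$, then $\rho$ is $\delta^2$ times an almost surely finite random variable, however ill-posed the problem is.

**Proof of theorem 2.1**
Since $\Gamma$ is open, $w$ can be chosen with $\|w^2-1_\Gamma\|$ arbitrarily small. By lemma 3.1, suitable $w$ and $j_0$ give $1/\bar\kappa\le1/\kappa_\Gamma+\varepsilon/2$. For small $\tau$, the factors in (16) and (17) are then at most $C_\Gamma+\varepsilon$ and $1+\varepsilon$, respectively.

Now take expectations. We have $\mathbb Et_j=d_j\sigma_j^2$. Hence $\mathbb E\ell_0(h)=\mathcal R(h)$, and $\mathbb E\ell_*\le\mathcal R_*$ by concavity. As $N$ is independent of $(t_j)$,

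$$\mathbb E\rho=\sum_j\mathbb P\{N>j\}\,d_j\sigma_j^2+\|\zeta\|^2. \tag{22}$$

Lemma 3.2 completes the proof, after decreasing $c$ to absorb $d_j$. ∎

### 3.6 Bounding the error from below

We construct a solution which vanishes on $\Gamma$ and looks exactly like noise in one degree. Its other degrees are hidden by the actual noise.

**Proof of theorem 2.2**
Fix a large degree $n$, and let $T=P_n1_\Gamma P_n$ on $\mathcal H_n$. By lemma 3.1, $0\le T\le1/2$. Draw $v$ from $N(0,d_n^{-1}I)$ on $\mathcal H_n$, and put

$$x^v=(1-1_\Gamma)(I-T)^{-1}v .$$

Then

$$1_\Gamma x^v=0,\qquad P_nx^v=v,\qquad\|x^v\|^2=\langle(I-T)^{-1}v,v\rangle .$$

The last quantity has mean $1+\kappa_n(1_\Gamma)\le2$ and variance at most $8/d_n$. By lemma 3.1,

$$\|x^v\|^2\to1+\kappa_\Gamma\ \text{ in probability},\qquad\mathbb E\big(\|x^v\|^2-\|v\|^2\big)\to\kappa_\Gamma. \tag{23}$$

Let $\Pi=\sum_{j<n/2}P_j$. For every spherical polynomial $q$ of degree at most $n/2$,

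$$\Pi x^v=-\Pi(1_\Gamma-q)(I-T)^{-1}v .$$

By the addition theorem, $\mu_n:=\mathbb E\|\Pi x^v\|^2\le4\|1_\Gamma-q\|^2$. Thus $\mu_n\to0$. Choose positive numbers $\sigma'\to0$ and $\sigma''\to\infty$, depending on $n$, such that

$$\mu_n/\sigma'^2\to0,\qquad\sigma''^2\sum_{j\ge n/2}r_j\to0 .$$

Put $\sigma_j=\sigma'$ for $j<n/2$, and $\sigma_j=\sigma''$ for $j\ge n/2$, $j\ne n$. We compare two laws of the data:

- under $\mathbb P_0$, we have $x=0$ and $\sigma_n^2=1/d_n$;
- under $\mathbb P_1$, we have $x=x^v$, with $v$ independent of the noise, and $\sigma_n=0$.

In both cases $x^\Gamma=0$, and $Z_n$ has the law of $v$. Given $Z_n$, the remaining data differ only by a Gaussian shift. So the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le\frac{\mu_n}{2\sigma'^2}+\frac1{\sigma''^2}\to0 .$$

Hence the total variation distance tends to zero as well.

Under $\mathbb P_0$ we have $\mathcal R_*=0$, and in both cases $\sum r_j\sigma_j^2\to0$. By (10), $\tilde x\to0$ in probability under $\mathbb P_0$. The same is then true under $\mathbb P_1$, and (23) yields

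$$\liminf_{n\to\infty}\mathbb E_1\|\tilde x-x^v\|^2\ge1+\kappa_\Gamma .$$

On the other hand, degree $n$ is free of noise under $\mathbb P_1$, so that $\mathcal R_*\le\|x^v\|^2-\|v\|^2$. Averaging (10) over $v$ and using (23), we arrive at

$$1+\kappa_\Gamma\le C_0\,\kappa_\Gamma .$$

This is the first assertion. For $\Gamma=\emptyset$ the same argument applies with $\kappa_\Gamma=0$ and gives a contradiction. ∎

## 4 Severely ill-posed problems

For downward continuation, $1/|a_j|$ grows exponentially. A mean square bound then requires a remainder which decays at a prescribed exponential rate. We obtain it at the expense of the leading constant.

### 4.1 A simpler variant of the algorithm

Fix a window $w$ as in section 2, and let $\lambda>0$. For $h\in\mathbb F$ put

$$V_\lambda(h)=\lambda\inf\sum_i\pi_i\|w(g^iZ-x^\Gamma)\|^2 .$$

The infimum runs over finite probability vectors $(\pi_i)$ and finitely supported real sequences $g^i$ with

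$$\sum_i\pi_ig_j^i=\sum_i\pi_i(g_j^i)^2=h_j\qquad\text{for all }j. \tag{24}$$

Such combinations exist, for instance with $g^i_j\in\{0,1\}$, and $V_\lambda$ is convex. Let $\hat x_\lambda$ be defined as in subsection 2.1, with $V_\lambda$ in place of $V$ and with $\theta=1/2$.

**Remark 4.1** The sum defining $V_\lambda$ is an affine function of $h$ and of the second moment matrix $H=\sum_i\pi_ig^i(g^i)^{\mathsf T}$. The constraints are $H\succeq hh^{\mathsf T}$ and $H_{jj}=h_j$. Up to a given maximal degree, the minimization is therefore a convex quadratic semidefinite program.

### 4.2 Bounding the error

We replace lemma 3.2 by a one-sided bound which fails much less often.

**Lemma 4.1** *For every $K>0$ there are $\nu,C>0$, depending only on $w$ and $K$, and a random integer $N$, determined by $(e_j)$ and $(u_j)$, such that $\mathbb P\{N>j\}\le C\mathrm e^{-2Kj}$ and*

$$\|w(\alpha e+\beta u)\|\ge\tfrac\nu8\big(7\|\alpha\|-\|\beta\|\big)$$

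*for all $\alpha$ supported in $\{j\ge N\}$ and all $\beta$.*

**Proof**
Let $\bar w=\int w$, and let $0<\nu\le\bar w$, to be fixed below. Take a real spherical polynomial $q$, of degree $n$ say, with $\|w-q\|_\infty\le\nu/8$. Let $\Pi_j$ project onto the orthogonal complement in $\mathcal H_j$ of the at most $4n+1$ vectors

$$P_jqe_i\quad(0<|i-j|\le n),\qquad P_jqu_i\quad(|i-j|\le n).$$

Then $\Pi_j$ is independent of $e_j$, and $\Pi_jq(\alpha e+\beta u)=\alpha_j\Pi_jqe_j$. Hence

$$\|q(\alpha e+\beta u)\|^2\ge\sum_j\alpha_j^2\|\Pi_jqe_j\|^2 .$$

Call $j$ bad if $\|\Pi_jqe_j\|<\nu$, and let $N\ge0$ be the least integer exceeding all bad degrees. Then $\|q(\alpha e+\beta u)\|\ge\nu\|\alpha\|$, and the asserted inequality follows. It remains to bound the probability that $j$ is bad.

The eigenvalues of $P_jwP_j$ on $\mathcal H_j$ lie in $[0,1]$ and have mean $\bar w$. So at least $\bar wd_j/2$ of them are at least $\bar w/2$. The corresponding eigenvalues of $P_jqP_j$ are at least $\bar w/4$. The operator $\Pi_jqP_j$ differs from $P_jqP_j$ by an operator of rank at most $4n+1$. For all large $j$ it thus has at least $m=\lceil\bar wd_j/4\rceil$ singular values which are at least $\bar w/4$.

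Consequently $\|\Pi_jqe_j\|\ge\frac{\bar w}4\|Qe_j\|$ for an orthogonal projection $Q$ of rank $m$ in $\mathcal H_j$ which is independent of $e_j$. By [DG03, lemma 2.2], for $0<b<1$,

$$\mathbb P\{\|Qe_j\|^2\le bm/d_j\}\le(\mathrm eb)^{m/2}.$$

Take $b=64\nu^2/\bar w^3$, with $\nu$ so small that $(\mathrm eb)^{\bar w/4}\le\mathrm e^{-2K}$. This choice does not involve $q$. Since $m/2\ge\bar wj/4$, every sufficiently large $j$ is bad with probability at most $\mathrm e^{-2Kj}$. A union bound finishes the proof. ∎

**Theorem 4.2** *Consider the model (1), (2). For every $K>0$ there are $\lambda$ and $C$, depending only on $w$ and $K$, such that for all $x\in\mathcal X$, all $\sigma$ and all $\zeta$,*

$$\mathbb E\|\hat x_\lambda-x\|^2\le C\Big(\mathcal R_*+\sum_j\mathrm e^{-Kj}\sigma_j^2+\|\zeta\|^2\Big).$$

**Proof**
Take $\nu$ and $N$ from lemma 4.1, define $\rho$ with this $N$, and put $\lambda=4/\nu^2$. For the decomposition (12), the lemma gives

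$$\|\alpha\|^2\le\lambda\|w(gZ-x^\Gamma)\|^2+\lambda\|\chi\|^2+\tfrac18\|\beta\|^2 .$$

Average this over a combination satisfying (24). The averages of $\|\alpha\|^2$ and $\|\beta\|^2$ are $\sum_{j\ge N}h_jt_j$ and $\sum_j(1-h_j)s_j$. The average of $\|\chi\|^2$ is at most $2\rho$. This proves the left half of

$$\sum_jh_jt_j-\tfrac18L(h)-C\rho\le V_\lambda(h)\le3\lambda\big(L(h)+\rho\big).$$

The right half follows from $w(gZ-x^\Gamma)=w(g\eta-(1-g)x-\zeta)$.

Identity (20), the inequality $\ell\le L$ and the second bound in (18) do not depend on lemma 3.2. As before, they show that $J$ is bounded below. With (9) they give

$$\tfrac12\ell(h^n)+\tfrac14L(h^n)\le(1+6\lambda)L(h)+2\sqrt{L(h)L(h^n)}+C\rho+o(1).$$

The square root term is at most $4L(h)+\frac14L(h^n)$. Therefore

$$\|\hat x_\lambda-x\|^2\le(10+12\lambda)L(h)+C\rho\qquad\text{for all }h\in\mathbb F .$$

The filters in step 3 of the proof of theorem 3.6 show that $\inf_{\mathbb F}L\le2\ell_*$. Taking expectations and using (22) completes the proof. ∎

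## 5 Comparison with a known covariance

In this section $A$ is compact, $\mathbf K_\xi$ is bounded with all $k_j>0$, and $\zeta=0$. Let $\varphi$ be continuous and increasing with $\varphi(0)=0$. The associated source set is

$$A_\varphi(R)=\{\varphi(A^*A)v:\|v\|\le R\}=\Big\{x:\sum_js_j/b_j^2\le1\Big\},\qquad b_j=R\varphi(a_j^2).$$

Let $\mathfrak m_\delta$ be the minimax mean squared error on this set, for estimators which use $y^\delta$ and know $\delta,\mathbf K_\xi,\varphi$ and $R$. Let $\mathfrak m_\delta^{\rm lin}$ be the same quantity for linear estimators. Both refer to the individual covariance, with no supremum over a class of covariances.

We use two classical facts. By [Pin80], $\mathfrak m_\delta^{\rm lin}$ is attained by the filter

$$h_j^\delta=(1-\mu/b_j)_+,\qquad\text{where }\mu>0\text{ solves }\ \sum_jd_j\sigma_j^2\,b_j^{-1}(1-\mu/b_j)_+=\mu .$$

By [DLM90], see also [Joh19] for unequal variances, $\mathfrak m_\delta^{\rm lin}\le1.25\,\mathfrak m_\delta$.

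### 5.1 Optimal order

**Corollary 5.1** *Under the assumptions of this section, suppose that $\inf_j|a_j|\,\mathrm e^{K_0j}>0$ for some $K_0>0$. Choose $\lambda$ as in theorem 4.2 with $K=2K_0+1$. Then for every $\varphi$, $R$ and $\mathbf K_\xi$,*

$$\sup_{x\in A_\varphi(R)}\mathbb E\|\hat x_\lambda-x\|^2\le C\big(\mathfrak m_\delta+\delta^2\|\mathbf K_\xi\|^2\big),$$

*where $C$ depends only on $w$, $K_0$ and $A$. The right side is $O(\mathfrak m_\delta)$ as $\delta\to0$.*

**Proof**
On $A_\varphi(R)$ we have $\mathcal R_*\le\mathcal R(h^\delta)\le1.25\,\mathfrak m_\delta$. The sum in theorem 4.2 is at most $C\delta^2\|\mathbf K_\xi\|^2$.

As $\delta\to0$ we have $\mu\to0$, so $h_j^\delta\to1$ for each $j$. Hence

$$\liminf_{\delta\to0}\mathfrak m_\delta^{\rm lin}/\delta^2\ge\sum_jd_jk_j^2/a_j^2>0, \tag{25}$$

which gives the last claim. ∎

The assumption on $A$ holds in satellite gravity gradiometry. There $a_j$ is proportional to $(j+1)(j+2)q^j$, where $q<1$ is the ratio of the Earth's radius to that of the orbit.

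### 5.2 Optimal linear constant

**Corollary 5.2** *Under the assumptions of this section, suppose that $k_j/|a_j|$ grows at most polynomially, that $\sum_jd_jk_j^2/a_j^2=\infty$, and that $b_{j+1}/b_j\to1$. Then the estimator of theorem 2.1 satisfies*

$$\limsup_{\delta\to0}\ \frac1{\mathfrak m_\delta^{\rm lin}}\sup_{x\in A_\varphi(R)}\mathbb E\|\hat x-x\|^2\le1+\varepsilon .$$

**Proof**
We have

$$|h^\delta_{j+1}-h^\delta_j|\le\min\big\{|\ln(b_{j+1}/b_j)|,\ \mu\,|b_{j+1}^{-1}-b_j^{-1}|\big\}.$$

The first entry is at most $\Delta$ for all large $j$. For the finitely many other $j$, the second tends to zero with $\delta$. So $h^\delta$ is $\Delta$-slow for small $\delta$.

The remainder in theorem 2.1 is $O(\delta^2)$, which is $o(\mathfrak m_\delta^{\rm lin})$ by (25). ∎

Thus Pinsker's bound is attained up to the factor $1+\varepsilon$, however small the fixed region is. The spectrum $(k_j)$ need not be monotone or slowly varying.

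## 6 Conclusion

For rotation invariant problems on the sphere with isotropic Gaussian noise, knowing the solution on an open region without antipodal points can replace knowledge of the noise level, the noise spectrum and the smoothness together. Up to a remainder as in (10), the price relative to the Wiener filter is exactly $C_\Gamma$, a quantity determined by how the region meets great circles. Relative to sufficiently slowly varying filters the price is arbitrarily close to one. Errors in the ground data enter only through a multiple of $\|\zeta\|^2$.

The results concern recovery of the whole solution, and they rely on isotropy. We have not treated individual functionals or noise which is correlated along satellite tracks. The constants in the remainders depend on the region and have not been optimized, and we do not claim that the sharp algorithm of section 2 can be computed efficiently.
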